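\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\overline{\mathbb{B}}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\title{Exact Distance Bounds for a Proximal Gradient Method with a Strongly Quasar-Convex Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how far the weighted proximal-gradient method can remain from a global minimizer $x^*$ of $g+h$, where $g$ is smooth and convex and $h$ is strongly quasar-convex. Brito, Lara and Yuan proved geometric convergence to a ball around $x^*$ of radius about $Q\|\nabla g(x^*)\|/m$, where $m$ is the growth modulus of $h$ and $Q$ is a condition number. We show that, over step sizes in the descent range, the exact worst-case asymptotic distance is $\Gamma\|\nabla g(x^*)\|/m$, for an explicit $\Gamma$ between $(Q+1)/(2\sqrt Q)$ and $\sqrt{Q+3}/2$. The geometric envelope holds with $\Gamma+1$ on a larger range of steps. At the largest of these steps it holds with $\Gamma$ itself and rate $(Q-1)/(Q+1)$. We also find the best constant independent of the smoothness of $g$ in the comparison at critical points. When $g$ is merely convex and $Q\geq36$, no method that returns a point near a critical point can improve the radius by more than a factor of $16$ without exponentially many oracle calls.

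\medskip
\noindent{\small\emph{Keywords}: Nonconvex optimization; Proximal gradient algorithms; Quasar-convexity; Worst-case analysis; Oracle complexity}

\medskip
\noindent{\bf Mathematics Subject Classification:} 90C26; 90C30; 90C60.
\end{abstract}

\section{Introduction}

With a nonconvex regularizer, a proximal-gradient method may settle at a critical point that is not a global minimizer. A useful guarantee must then say how far such a point can be from a solution and how quickly the iterates reach that distance. This paper answers both questions for strongly quasar-convex regularizers.

Quasar-convexity restricts a function only along segments that end at one of its minimizers. It supports fast gradient methods \cite{HSS} and proximal-point methods \cite{ABKLY,BLL}. The underlying radial inequality for subgradients has been studied as star monotonicity in \cite{BLY2,KL}, and optimal constants for growth conditions and error bounds were obtained in \cite{MSHS}. In these works the point sought is the center of the radial inequality. Adding a convex function moves the minimizer away from that center and can create other local minimizers.

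This composite problem was analyzed by Brito, Lara and Yuan \cite{BLY}. Let $g$ be $\mu$-strongly convex, $\mu\geq0$, with an $L$-Lipschitz gradient, and let $h$ be $(\kappa,\gamma)$-strongly quasar-convex. They consider
\[
 x_{k+1}\in\Prox_{\beta h}\bigl(x_k-\kappa\beta\nabla g(x_k)\bigr)
\]
in the descent range $0<\beta<1/(\kappa L)$. For a global minimizer $x^*$ of $f=g+h$, put
\begin{equation}\label{eq:mQa}
 m=\frac{\kappa\gamma}{2-\kappa},\qquad
 Q=\frac{m+\kappa L}{m+\kappa\mu},\qquad
 a=\frac{\|\nabla g(x^*)\|}{m},\qquad
 q=\frac{1-\kappa\beta\mu}{1+\beta m}.
\end{equation}
Their main theorem \cite[Theorem~3.15]{BLY} gives
\begin{align}
 \dist\bigl(x_k,\B(x^*,R_f)\bigr)&\leq q^{k-1}\bigl(\|x_1-x^*\|+2a-R_f\bigr)_+,\label{eq:old-a}\\
 \limsup_k\|x_k-x^*\|&\leq\min\{R_f,\ C_\mu M_\infty\},\label{eq:old-b}
\end{align}
where $M_\infty=\limsup_k\|\nabla g(x_k)\|$ and
\begin{equation}\label{eq:old-constants}
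 R_f=\left(Q+\frac{\kappa(m+\mu)}{m+\kappa\mu}\right)a,\qquad
 C_\mu=\frac{2-\kappa+\sqrt{2(2-\kappa)(1+\mu/\gamma)}}{\kappa\gamma+2\mu}.
\end{equation}
To our knowledge, these are the best estimates available in this setting.

Our main result, Theorem~\ref{thm:main}, lowers the order of the radius from $Qa$ to $\sqrt Q\,a/2$ under the same hypotheses. In \eqref{eq:old-b}, we replace $R_f$ by $R_*=\Gamma a$, where $\Gamma$ is defined in \eqref{eq:Gamma} and satisfies
\[
 Q+2+Q^{-1}\leq4\Gamma^2\leq Q+3.
\]
For $\mu<m$, we also replace $C_\mu$ by the smaller constant $2/(m+\mu)$. The envelope \eqref{eq:old-a} holds with a radius at most $\min\{R_*+a,R_f\}$ for every step up to $2/(\kappa(L+\mu))$, and with radius $R_*$ at that step. The proof of the envelope uses no descent property. It rests on a Lyapunov function that combines the distances to $x^*$ and to the center of $h$.

Theorem~\ref{thm:sharp} shows that the asymptotic radius, the rate and the comparison constant are optimal. In particular, if $Q\geq6$, one planar problem attains $R_*$ for all these step sizes. We then turn to other algorithms. For $\mu=0$ and $Q\geq36$, the radius $R_*$ is optimal up to a factor of $16$ among all methods that locate a critical point with subexponentially many oracle calls (Theorem~\ref{thm:oracle}). If the output is not required to be critical, the optimal radius is $\|\nabla g(x^*)\|/(2m+\mu)$ (Proposition~\ref{prop:minimax}).

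Several ingredients come from earlier work. We take from \cite{BLY} the radial subgradient inequality, the criticality of accumulation points, and the upper bound $C_\mu$ for $\mu>m$. For convex regularizers, the exact rates and the optimality of the step $2/(L+\mu)$ are established in \cite{THG}. Quadratic functions with prescribed nonoptimal fixed points were used to limit thresholding algorithms in \cite{AS,LB}. Hiding a solution in a random direction is a standard technique in oracle complexity \cite{NY}.

Section~\ref{sec:prelim} collects the preliminaries. Section~\ref{sec:alg} proves the distance estimates and their optimality. Section~\ref{sec:app} treats sparse least squares, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and Basic Definitions}\label{sec:prelim}

We work in the Euclidean space $\R^n$ with canonical basis $e_1,\dots,e_n$. The closed ball with center $x$ and radius $r$ is $\B(x,r)$, and $(t)_+=\max\{t,0\}$. The indicator $\iota_K$ equals $0$ on $K$ and $+\infty$ elsewhere. We denote the limiting subdifferential by $\partial^L$ (see \cite{RW}) and call $u$ a critical point of $F$ if $0\in\partial^LF(u)$. For $\beta>0$,
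\[
 \Prox_{\beta h}(y)=\argmin_{x\in\R^n}\Bigl\{h(x)+\frac1{2\beta}\|x-y\|^2\Bigr\}.
\]

\begin{definition}[see \cite{BLY,HSS}]
Let $\kappa\in\,]0,1]$ and $\gamma>0$. A proper function $h$ is \emph{$(\kappa,\gamma)$-strongly quasar-convex} with respect to $\overline x_h\in\argmin h$ if, for all $x\in\dom h$ and $\lambda\in[0,1]$,
\[
 h(\lambda\overline x_h+(1-\lambda)x)\leq\kappa\lambda h(\overline x_h)+(1-\kappa\lambda)h(x)-\lambda\Bigl(1-\frac\lambda{2-\kappa}\Bigr)\frac{\kappa\gamma}2\|x-\overline x_h\|^2.
\]
\end{definition}

After a translation and the addition of a constant, we may and do assume that $\overline x_h=0$ and $h(0)=0$. With $m$ as in \eqref{eq:mQa}, we always write
\[
 h=\frac m2\|\cdot\|^2+\psi.
\]
Part $(a)$ of the next lemma restates \cite[Lemmas~3.6 and~3.13]{BLY}. Part $(b)$ is contained in \cite[Theorem~11]{MSHS}.

\begin{lemma}\label{lem:known}
Let $h$ be proper and lower semicontinuous, with $h(0)=0$.
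\begin{enumerate}
\item[$(a)$] If $h$ is $(\kappa,\gamma)$-strongly quasar-convex with respect to $0$, then $\psi\geq0$ and $\langle v,u\rangle\geq\kappa\psi(u)+m\|u\|^2$ for all $v\in\partial^Lh(u)$. In particular,
\begin{equation}\label{eq:radial}
 \langle v,u\rangle\geq m\|u\|^2,\qquad\forall\,u\in\dom h,\ \forall\,v\in\partial^Lh(u).
\end{equation}
\item[$(b)$] If $\psi\geq0$ and $\psi(tx)\leq t^\kappa\psi(x)$ for all $x\in\dom h$ and $t\in[0,1]$, then $h$ is $(\kappa,\gamma)$-strongly quasar-convex with respect to $0$.
\end{enumerate}
\end{lemma}

Part $(b)$ applies to $h_K:=\frac m2\|\cdot\|^2+\iota_K$ whenever $K$ is closed and star-shaped at $0$. Completing the square gives
\begin{equation}\label{eq:prox}
 \Prox_{\beta h}(y)=\argmin_{x}\Bigl\{\psi(x)+\frac{1+\beta m}{2\beta}\Bigl\|x-\frac y{1+\beta m}\Bigr\|^2\Bigr\}.
\end{equation}
Thus $\Prox_{\beta h_K}(y)$ consists of the points of $K$ nearest to $y/(1+\beta m)$.

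If $g$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, then
\begin{equation}\label{eq:shift}
 \frac{L+\mu}2I-\nabla g\quad\text{is Lipschitz with constant}\quad\frac{L-\mu}2.
\end{equation}
After squaring, this is the cocoercivity inequality of \cite[Theorems~2.1.5 and~2.1.12]{Nes}. Finally, multiplying the tangent inequality $(1-\lambda)^{\kappa-1}\geq1+(1-\kappa)\lambda$ by $1-\lambda$ gives
\begin{equation}\label{eq:power}
 (1-\lambda)^\kappa\geq1-\kappa\lambda-(1-\kappa)\lambda^2,\qquad\forall\,\lambda\in[0,1].
\end{equation}

\section{The Proximal-Gradient Algorithm}\label{sec:alg}

Our standing hypotheses, called (H), are those of \cite{BLY}:
\begin{enumerate}
\item[(H1)] $g:\R^n\to\R$ is $\mu$-strongly convex and $\nabla g$ is $L$-Lipschitz, with $L>0$ and $0\leq\mu\leq L$.
\item[(H2)] $h$ is a proper lower semicontinuous $(\kappa,\gamma)$-strongly quasar-convex function, normalized so that $\overline x_h=0$ and $h(0)=0$.
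\end{enumerate}
Let $f=g+h$, $F_\kappa=\kappa g+h$ and $\phi=g+\frac m2\|\cdot\|^2$. Since $f\geq\phi$ and $\phi$ is $(m+\mu)$-strongly convex, $f$ has global minimizers. We fix any one of them, $x^*$, and keep the notation \eqref{eq:mQa} and \eqref{eq:old-constants}.

\begin{algorithm}[H]
\caption{The weighted proximal-gradient method of \cite{BLY} with constant step}\label{alg:pg}
\begin{description}
\item[Step 0.] Choose $x_1\in\dom h$ and $\beta>0$.
\item[Step 1.] For $k=1,2,\dots$, set $y_k=x_k-\kappa\beta\nabla g(x_k)$ and select any $x_{k+1}\in\Prox_{\beta h}(y_k)$.
\end{description}
\end{algorithm}

In \cite{BLY} the sequence is kept constant once $x_{k+1}=x_k$. That is one admissible selection here, and the two conventions produce the same sequences up to repeated terms.

We need the following constants:
\[
 D=m+\frac{\kappa(L+\mu)}2,\qquad
 \beta_*=\frac2{\kappa(L+\mu)},\qquad
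 q_*=\frac{\kappa(L-\mu)}{2D}=\frac{Q-1}{Q+1},
\]
\[
 \alpha=\alpha_1=\frac mD,\qquad\alpha_2=(1-2\kappa)\alpha,\qquad\theta=\frac{\beta D}{1+\beta m}.
\]
They satisfy $|\alpha_2|\leq\alpha<1$, $\alpha+q_*\leq1$ and $q=1-\theta+\theta q_*$. Moreover, $\beta_*\geq1/(\kappa L)$, and $\theta$ increases from $0$ to $1$ as $\beta$ increases from $0$ to $\beta_*$. Put
\[
 P(t)=\frac{\sqrt{1+\alpha_1^2t^2}+\sqrt{1+\alpha_2^2t^2}}2,\qquad\Delta(t)=\sqrt{1+t^2}-q_*t,
\]
and define
\begin{equation}\label{eq:Gamma}
 \Gamma=\sup_{t\geq0}\frac{P(t)}{\Delta(t)},\qquad R_*=\Gamma a.
\end{equation}

\begin{lemma}[Size of $\Gamma$]\label{lem:Gamma}
We have
\[
 1\leq\frac{Q+1}{2\sqrt Q}\leq\Gamma\leq\Bigl(1-\frac{q_*^2}{1-\alpha^2}\Bigr)^{-1/2}\leq\frac{\sqrt{Q+3}}2.
\]
If $\kappa=1$, the first upper bound is an equality, that is,
\begin{equation}\label{eq:Gamma-one}
 \Gamma^2=1+\frac{(L-\mu)^2}{4\bigl(L\mu+m(L+\mu)\bigr)}.
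\end{equation}
\end{lemma}

\begin{proof}
At $t=q_*/\sqrt{1-q_*^2}$ we have $P(t)\geq1$ and $\Delta(t)=\sqrt{1-q_*^2}=2\sqrt Q/(Q+1)$, which gives the lower bound.

Let $\chi=q_*/\sqrt{1-\alpha^2}$. From $\alpha\leq1-q_*$ we get $\chi^2\leq q_*/(2-q_*)$, hence $1-\chi^2\geq4/(Q+3)$. Cauchy--Schwarz, applied to $(\sqrt{1-\chi^2},\chi)$ and $(\sqrt{1+\alpha^2t^2},\sqrt{1-\alpha^2}\,t)$, yields
\[
 \Delta(t)\geq\sqrt{1-\chi^2}\sqrt{1+\alpha^2t^2}\geq\sqrt{1-\chi^2}\,P(t).
\]
This proves the upper bounds. The first inequality is an equality when $t/\sqrt{1+t^2}=q_*/(1-\alpha^2)$, a number in $[0,1[$. The second is an equality when $\kappa=1$.
\end{proof}

Since $\sqrt{Q+3}/2\leq Q$, we have $R_*\leq R_f$, strictly if $a>0$. For $0<\beta\leq\beta_*$, define
\begin{equation}\label{eq:Rbeta}
 r_0=\min\{R_*,R_f-a\},\qquad R_\beta=\theta R_*+(1-\theta)(r_0+a).
\end{equation}
Then
\begin{equation}\label{eq:order}
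 R_*\leq R_\beta\leq r_0+a=\min\{R_*+a,R_f\}.
\end{equation}

The gradient step will be expressed through the map
\[
 T(x)=x-\frac{\kappa\nabla g(x)+mx}D=\frac\kappa D\Bigl(\frac{L+\mu}2x-\nabla g(x)\Bigr).
\]
By \eqref{eq:shift}, $T$ is $q_*$-Lipschitz, and
\begin{equation}\label{eq:average}
 \frac{x-\kappa\beta\nabla g(x)}{1+\beta m}=(1-\theta)x+\theta T(x).
\end{equation}
Because $-\nabla g(x^*)\in\partial^Lh(x^*)$, inequality \eqref{eq:radial} gives $\langle\nabla g(x^*)+mx^*,x^*\rangle\leq0$. Hence the vectors $w_2=-\nabla g(x^*)/(2m)$ and $w_1=x^*-w_2$ satisfy
\begin{equation}\label{eq:w}
 \|w_1\|\leq\|w_2\|=\frac a2,\qquad x^*=w_1+w_2,\qquad T(x^*)=(1-\alpha_1)w_1+(1-\alpha_2)w_2.
\end{equation}
In particular, $\|x^*\|\leq a\leq R_*$. The next lemma is the source of the constant $\Gamma$.

\begin{lemma}[Localization along rays]\label{lem:local}
Assume (H). Let $e$ be a unit vector and let $s\geq0$ satisfy
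\begin{equation}\label{eq:ray}
 s\leq\langle T(x^*),e\rangle+q_*\|se-x^*\|.
\end{equation}
Then $\|se-x^*\|\leq R_*$ and $s\leq r_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:w}, the hypothesis reads
\begin{equation}\label{eq:ray-w}
 s\leq\langle(1-\alpha_1)w_1+(1-\alpha_2)w_2,e\rangle+q_*\|se-w_1-w_2\|.
\end{equation}
We use only \eqref{eq:ray-w} and $\|w_i\|\leq a/2$. Write $x=w_1+w_2$, $z=se-x$ and $\zeta=\langle z,e\rangle$, and let $v^\perp$ denote the component of a vector $v$ orthogonal to $e$. Then $z^\perp=-x^\perp$, $s=\zeta+\langle x,e\rangle$, and \eqref{eq:ray-w} becomes
\begin{equation}\label{eq:ray-z}
 \zeta-q_*\|z\|\leq-\langle\alpha_1w_1+\alpha_2w_2,e\rangle.
\end{equation}

\emph{Step 1: $\|z\|\leq\Gamma a$.} If $\zeta\leq0$, then $|\zeta|\leq\langle x,e\rangle$, so $\|z\|\leq\|x\|\leq a$. If $\zeta>0$ and $z^\perp=0$, then \eqref{eq:ray-z} gives
\[
 \|z\|\leq\frac{\alpha_1+|\alpha_2|}{2(1-q_*)}\,a=a\lim_{t\to+\infty}\frac{P(t)}{\Delta(t)}\leq\Gamma a.
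\]
In the remaining case take $t=\zeta/\|z^\perp\|$, so that $\|z\|\sqrt{1+t^2}=\|z^\perp\|+t\zeta$. By \eqref{eq:ray-z} and Cauchy--Schwarz,
\[
 \|z\|\Delta(t)=\|z^\perp\|+t(\zeta-q_*\|z\|)
 \leq\sum_{i=1}^2\bigl(\|w_i^\perp\|-t\alpha_i\langle w_i,e\rangle\bigr)\leq aP(t).
\]

\emph{Step 2: $s\leq R_f-a$.} The right-hand side of \eqref{eq:ray-w} is at most $(1-(1-\kappa)\alpha)a+q_*(s+a)$. Therefore
\[
 s\leq\frac{1+q_*-(1-\kappa)\alpha}{1-q_*}\,a=\frac{\kappa(m+L)}{m+\kappa\mu}\,a=R_f-a.
\]

\emph{Step 3: $s\leq\Gamma a$.} The right-hand side of \eqref{eq:ray-w} is convex in each $w_i$. We may therefore replace $(w_1,w_2)$ by a pair with $\|w_1\|=\|w_2\|=a/2$ that still satisfies \eqref{eq:ray-w}, and redefine $x,z,\zeta$ accordingly. Then $w=w_2-w_1$ is orthogonal to $x$, and $\|x\|^2+\|w\|^2=a^2$.

If $\zeta\leq0$ or $\langle x,e\rangle\leq0$, Step~1 gives $s\leq\max\{\|x\|,\|z\|\}\leq\Gamma a$. Otherwise write $\langle x,e\rangle=\|x\|\sin\vartheta$ with $\vartheta\in\,]0,\pi/2]$. Bessel's inequality gives $\langle w,e\rangle\leq\|w\|\cos\vartheta$. Since $\alpha_1w_1+\alpha_2w_2=(1-\kappa)\alpha x-\kappa\alpha w$, inequality \eqref{eq:ray-z} implies
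\[
 \zeta-q_*\sqrt{\zeta^2+\|x\|^2\cos^2\vartheta}\leq\kappa\alpha\|w\|\cos\vartheta.
\]
As $\zeta>0$ and $q_*<1$, this forces $\cos\vartheta>0$. Put $Z=\zeta/\cos\vartheta$, $Y=\sqrt{Z^2+\|x\|^2}$ and $t=Z/\|x\|$. Then $Z-q_*Y\leq\kappa\alpha\|w\|$, and
\[
 Y\Delta(t)=\|x\|+t(Z-q_*Y)\leq\|x\|+t\kappa\alpha\|w\|\leq a\sqrt{1+\kappa^2\alpha^2t^2}\leq aP(t).
\]
The last step is the triangle inequality for $(1,\alpha_1t)$ and $(1,-\alpha_2t)$. Hence $s=Z\cos\vartheta+\|x\|\sin\vartheta\leq Y\leq\Gamma a$.
\end{proof}

We now introduce the Lyapunov function and its target level,
\[
 V(x)=(1-\theta)\|x\|+\theta q_*\|x-x^*\|,\qquad\overline V=(1-\theta)r_0+\theta q_*R_*.
\]
For $0<\beta\leq\beta_*$, the function $V$ is $q$-Lipschitz.

\begin{proposition}[One-step inequalities]\label{prop:step}
Assume (H) and $0<\beta\leq\beta_*$. Every sequence generated by Algorithm~\ref{alg:pg} satisfies, for all $k\geq1$,
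\begin{align}
 \bigl(V(x_{k+1})-\overline V\bigr)_+&\leq q\bigl(V(x_k)-\overline V\bigr)_+,\label{eq:V-contract}\\
 \|x_{k+1}-x^*\|&\leq R_\beta+\bigl(V(x_k)-\overline V\bigr)_+.\label{eq:V-dist}
\end{align}
\end{proposition}

\begin{proof}
Let $\Omega=\B(0,r_0)\cap\B(x^*,R_*)$. This set contains $0$, and $V\leq\overline V$ on it. If $x_{k+1}\in\Omega$, both claims follow from \eqref{eq:order}.

Otherwise write $x_{k+1}=s^+e$ with $s^+>0$ and $\|e\|=1$, and set
\[
 \omega(s)=s-\langle T(x^*),e\rangle-q_*\|se-x^*\|.
\]
By Lemma~\ref{lem:local}, $\omega(s^+)>0$. Let $s$ be the least number in $[0,s^+]$ with $\omega(s)\geq0$, and let $u=se$. Either $s=0$ or $\omega(s)=0$, so $u\in\Omega$ by the same lemma.

Since $(y_k-x_{k+1})/\beta\in\partial^Lh(x_{k+1})$, inequality \eqref{eq:radial} gives $(1+\beta m)s^+\leq\langle y_k,e\rangle$. By \eqref{eq:average} and the Lipschitz property of $T$,
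\[
 s^+\leq(1-\theta)\|x_k\|+\theta\langle T(x_k),e\rangle\leq V(x_k)+\theta\langle T(x^*),e\rangle.
\]
The inequality $\omega(s)\geq0$ is equivalent to $\theta\langle T(x^*),e\rangle\leq s-V(u)$. Consequently,
\begin{equation}\label{eq:key}
 \|x_{k+1}-u\|=s^+-s\leq V(x_k)-V(u).
\end{equation}
It follows that
\[
 V(x_{k+1})\leq V(u)+q\|x_{k+1}-u\|\leq qV(x_k)+(1-q)\overline V,
\]
which proves \eqref{eq:V-contract}. Using \eqref{eq:key} once more,
\begin{align*}
 \|x_{k+1}-x^*\|&\leq V(x_k)+\|u-x^*\|-V(u)\\
 &=V(x_k)+(1-\theta)\bigl(\|u-x^*\|-\|u\|\bigr)+\theta(1-q_*)\|u-x^*\|\\
 &\leq V(x_k)+(1-\theta)a+\theta(1-q_*)R_*\\
 &=V(x_k)-\overline V+R_\beta.\qedhere
\end{align*}
\end{proof}

\subsection{Convergence Results}

The constant $C_\mu$ in \eqref{eq:old-constants} is the only positive root of the convex quadratic
\begin{equation}\label{eq:Pi}
 \Pi(C)=\frac{m+\mu}2C^2-C-\frac\kappa{4m}(1-mC)^2.
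\end{equation}
Define
\[
 C_*=\begin{cases}2/(m+\mu),&\mu\leq m,\\ C_\mu,&\mu>m.\end{cases}
\]
Evaluating $\Pi$ at $2/(m+\mu)$ shows that $C_*<C_\mu$ for $\mu<m$ and that $C_*=C_\mu$ for $\mu=m$.

\begin{proposition}[Location of critical points]\label{prop:critical}
Under (H), every critical point $u$ of $F_\kappa$ satisfies
\[
 \|u-x^*\|\leq\min\{R_*,\ C_*\|\nabla g(u)\|\}.
\]
\end{proposition}

\begin{proof}
Let $p=\nabla g(u)$, so that $-\kappa p\in\partial^Lh(u)$. If $u=0$, then $\|u-x^*\|\leq a\leq R_*$. If $u=se$ with $s>0$ and $\|e\|=1$, then \eqref{eq:radial} gives $s\leq\langle T(u),e\rangle$. This implies \eqref{eq:ray}, and Lemma~\ref{lem:local} yields the bound $R_*$.

For $\mu>m$, the bound $C_\mu\|p\|$ is \cite[Proposition~3.14]{BLY}. Let $\mu\leq m$ and $z=u-x^*$. Lemma~\ref{lem:known}$(a)$ gives $-\langle p,u\rangle\geq\psi(u)+m\|u\|^2$, so
\[
 \|\nabla\phi(u)\|^2=\|p+mu\|^2\leq\|p\|^2-2m\psi(u).
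\]
Also $\phi(x^*)\leq f(x^*)\leq f(u)=\phi(u)+\psi(u)$. Strong convexity of $\phi$ and Young's inequality now give
\[
 \frac{m+\mu}2\|z\|^2\leq\|\nabla\phi(u)\|\|z\|+\psi(u)
 \leq\frac{m+\mu}4\|z\|^2+\frac{\|p\|^2}{m+\mu}-\frac{m-\mu}{m+\mu}\psi(u).
\]
The last term is nonpositive, and therefore $\|z\|\leq2\|p\|/(m+\mu)$.
\end{proof}

\begin{theorem}[Sharp distances to a global minimizer]\label{thm:main}
Assume (H), fix $x^*\in\argmin f$, and let $\{x_k\}_k$ be generated by Algorithm~\ref{alg:pg} with $0<\beta\leq2/(\kappa(L+\mu))$. Let $R_*$ and $R_\beta$ be given by \eqref{eq:Gamma} and \eqref{eq:Rbeta}, and use the convention $0^0=1$. Then:
\begin{enumerate}
\item[$(a)$] For every $k\geq1$,
\begin{equation}\label{eq:envelope}
 \dist\bigl(x_k,\B(x^*,R_\beta)\bigr)\leq q^{k-1}\bigl(\|x_1-x^*\|+2a-R_\beta\bigr)_+,
\end{equation}
and
\[
 R_\beta\leq\min\{R_*+a,R_f\}\leq\Bigl(1+\frac{\sqrt{Q+3}}2\Bigr)\frac{\|\nabla g(x^*)\|}m.
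\]
\item[$(b)$] If $\beta=2/(\kappa(L+\mu))$, then for every $k\geq1$,
\[
 \dist\bigl(x_k,\B(x^*,R_*)\bigr)\leq\Bigl(\frac{Q-1}{Q+1}\Bigr)^{k-1}\dist\bigl(x_1,\B(x^*,R_*)\bigr).
\]
\item[$(c)$] If $\beta<1/(\kappa L)$, then
\[
 \limsup_k\|x_k-x^*\|\leq\min\{R_*,\ C_*M_\infty\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $d_1=\|x_1-x^*\|$. The estimates in $(a)$ and $(b)$ are clear for $k=1$. For $k\geq2$, Proposition~\ref{prop:step} gives
\begin{equation}\label{eq:iterated}
 \|x_k-x^*\|-R_\beta\leq q^{k-2}\bigl(V(x_1)-\overline V\bigr)_+.
\end{equation}

$(a)$ We have $\|x_1\|\leq d_1+a$ and $R_\beta\leq r_0+a\leq R_*+a$. Hence
\[
 V(x_1)-\overline V\leq(1-\theta)(d_1+a-r_0)+\theta q_*(d_1-R_*)\leq q(d_1+2a-R_\beta),
\]
and \eqref{eq:envelope} follows from \eqref{eq:iterated}. The bounds on $R_\beta$ come from \eqref{eq:order} and Lemma~\ref{lem:Gamma}.

$(b)$ Here $\theta=1$, $q=q_*$, $R_\beta=R_*$ and $V(x_1)-\overline V=q_*(d_1-R_*)$. Substitute these values in \eqref{eq:iterated}.

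$(c)$ By \cite[Lemma~3.8 and Theorem~3.10]{BLY}, under (H) and $0<\beta<1/(\kappa L)$ the sequence is bounded and all its accumulation points are critical for $F_\kappa$. One of them, say $u$, satisfies $\|u-x^*\|=\limsup_k\|x_k-x^*\|$. Since $\|\nabla g(u)\|\leq M_\infty$, Proposition~\ref{prop:critical} completes the proof.
\end{proof}

The function $R\mapsto R+q^{k-1}(d_1+2a-R)_+$ is nondecreasing. Thus Theorem~\ref{thm:main} implies both \eqref{eq:old-a} and \eqref{eq:old-b}. Its radii are strictly smaller than $R_f$ whenever $\nabla g(x^*)\neq0$.

\begin{remark}[A weaker hypothesis]\label{rem:weaker}
In parts $(a)$ and $(b)$, hypothesis (H2) enters only through \eqref{eq:radial}, at $x^*$ and at the iterates. These parts therefore hold for any $m>0$ with that property, for any weight $\kappa\in\,]0,1]$ in the gradient step, and for any critical point $x^*$ of $f$. It also suffices that $x_{k+1}$ be a critical point of the proximal subproblem.
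\end{remark}

\begin{remark}[Longer steps]
Suppose that $\beta>\beta_*$ and $\beta(\kappa L-m)<2$. Then $\mu'=2/(\kappa\beta)-L$ lies in $]-m/\kappa,\mu[$, and \eqref{eq:shift} holds with $\mu'$ in place of $\mu$, by the triangle inequality. The proof of part $(b)$ requires $q_*<1$ and $\alpha<1$, but not $\mu\geq0$. Hence $(b)$ remains valid with $Q$ and $\Gamma$ computed from $\mu'$, and its rate is $(\kappa\beta L-1)/(1+\beta m)$. No further extension is possible. If $\beta(\kappa L-m)\geq2$, $g=\frac L2\|\cdot\|^2$ and $h=\frac m2\|\cdot\|^2$, then $x^*=0$ and $a=0$, while $\|x_k\|\geq\|x_1\|$ for every $k$.
\end{remark}

\subsection{Optimality of the Constants}

We call $u$ a \emph{strict fixed point} if $\Prox_{\beta h}(u-\kappa\beta\nabla g(u))=\{u\}$. Such a point is critical for $F_\kappa$, and the algorithm started there never moves.

\begin{theorem}[Matching lower bounds]\label{thm:sharp}
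Let $n\geq2$, $\kappa\in\,]0,1]$, $\gamma>0$ and $\mu\geq0$.
\begin{enumerate}
\item[$(a)$] For every $L>\mu$ there is a pair $(g,h)$ satisfying (H), with a unique global minimizer $x^*$ and $a=1$, and a point $u$ with $\|u-x^*\|=R_*$ that is a strict fixed point whenever $\theta\leq(Q-1)/(2\sqrt Q)$. If $Q\geq6$, this includes every $\beta\in\,]0,\beta_*]$.
\item[$(b)$] If $L=\mu>0$, there are pairs satisfying (H) with $a=1$ and points $u$, strictly fixed for all small $\beta$, with $\|u-x^*\|$ arbitrarily close to $R_*$.
\item[$(c)$] For every $C<C_*$ there is a pair satisfying (H) for some $L$, and a point $u$, strictly fixed for all small $\beta$, with $\|u-x^*\|>C\|\nabla g(u)\|$.
\item[$(d)$] For every $\beta\in\,]0,\beta_*]$, the rate $q$ in \eqref{eq:envelope} is attained.
\end{enumerate}
In particular, for all $\kappa,\gamma,\mu,L$, the supremum of $\limsup_k\|x_k-x^*\|/\|\nabla g(x^*)\|$ over all problems with $\nabla g(x^*)\neq0$ and all runs with $0<\beta<1/(\kappa L)$ equals $\Gamma/m$.
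\end{theorem}

\begin{proof}
It suffices to work in $\R^2$. In higher dimensions, add $\mu/2$ times the squared norm of the remaining coordinates to $g$, and let $h=+\infty$ off the plane.

\medskip
$(a)$ The ratio $P/\Delta$ equals $1$ at $t=0$, has derivative $q_*>0$ there, and has a limit at most $\alpha/(1-q_*)\leq1$ at infinity. It therefore attains its supremum at some $t>0$, where $P=\Gamma\Delta$ and $P'=\Gamma\Delta'$. Put
\[
 c_0=\frac\Gamma{\sqrt{1+t^2}},\qquad c_i=\frac1{2\sqrt{1+\alpha_i^2t^2}}\quad(i=1,2).
\]
The identities $P-tP'=\Gamma(\Delta-t\Delta')$ and $P'=\Gamma\Delta'$ read
\begin{equation}\label{eq:stationary}
 c_1+c_2=c_0,\qquad t(\alpha_1^2c_1+\alpha_2^2c_2)=c_0t-q_*\Gamma.
\end{equation}
They give $0<c_0t-q_*\Gamma\leq\alpha^2c_0t$. Together with $q_*\leq1-\alpha$, this yields
\begin{equation}\label{eq:t-bounds}
 t>\frac{q_*}{\sqrt{1-q_*^2}}=\frac{Q-1}{2\sqrt Q},\qquad c_0t\leq\frac\Gamma{1+\alpha}.
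\end{equation}

Define
\[
 w_i=c_i(-\alpha_it,1),\qquad x^*=w_1+w_2,\qquad z=c_0(t,-1),\qquad u=x^*+z.
\]
Then $\|w_i\|=1/2$, $\|z\|=\Gamma$, and $u=(s,0)$ with $s=t(c_0-\alpha_1c_1-\alpha_2c_2)$. The function $r\mapsto r/\sqrt{1+r^2t^2}$ is odd and increasing, so $0\leq\alpha_1c_1+\alpha_2c_2\leq\alpha c_0$. Hence $0<s\leq c_0t$, and the first coordinate of $x^*$ is nonpositive.

Let $S$ be the orthogonal reflection with $Sz=\Gamma e_1$. The symmetric matrix $H=\frac{L+\mu}2I-\frac{L-\mu}2S$ has eigenvalues $\mu$ and $L$. Take
\[
 g(x)=-2m\langle w_2,x-x^*\rangle+\frac12\langle H(x-x^*),x-x^*\rangle,\qquad h=h_K,\quad K=[0,x^*]\cup[0,u].
\]
This pair satisfies (H), and $\|\nabla g(x^*)\|=m$. By \eqref{eq:stationary},
\begin{equation}\label{eq:Tu}
 T(u)=(1-\alpha_1)w_1+(1-\alpha_2)w_2+q_*\Gamma e_1=(s,s/t).
\end{equation}

We check that $x^*$ is the unique minimizer of $\phi$ on $K$, and hence of $f$. The gradient $\nabla\phi(x^*)=m(w_1-w_2)$ is orthogonal to $x^*$, so $x^*$ is the unique minimizer on $[0,x^*]$. By \eqref{eq:Tu}, $\langle\kappa\nabla g(u)+mu,u\rangle=0$. Thus $\langle\nabla\phi(u),u\rangle=(m-m/\kappa)s^2\leq0$, and $u$ is the minimizer on $[0,u]$. Strong convexity and \eqref{eq:t-bounds} give
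\begin{align*}
 \frac{\phi(u)-\phi(x^*)}m&\geq\langle w_1-w_2,u\rangle+\frac{\Gamma^2}2
 =\frac{\Gamma^2}2-st(\alpha_1c_1-\alpha_2c_2)\\
 &\geq\frac{\Gamma^2}2-\alpha c_0^2t^2\geq\Gamma^2\Bigl(\frac12-\frac\alpha{(1+\alpha)^2}\Bigr)>0.
\end{align*}

By \eqref{eq:prox}, \eqref{eq:average} and \eqref{eq:Tu}, an iteration from $u$ projects $(s,\theta s/t)$ onto $K$. The nearest point of $[0,u]$ is $u$, at distance $\theta s/t$. Every point of $[0,x^*]$ is at distance at least $s$. Hence $u$ is a strict fixed point if $\theta<t$, and \eqref{eq:t-bounds} gives the claim. For $Q\geq6$ we have $(Q-1)/(2\sqrt Q)>1$.

\medskip
$(b)$ Here $\Gamma=1$. Let $g(x)=\frac\mu2\|x\|^2-(m+\mu)\langle e_1,x\rangle$. Then $x^*=e_1$ minimizes $\phi$ on $\R^2$, $\|\nabla g(x^*)\|=m$, and $T$ is constant, equal to $\nu e_1$ for some $\nu>0$. Choose $u\neq0$ close to $0$ on the circle $\langle u-\nu e_1,u\rangle=0$, and let $h=h_K$ with $K=[0,e_1]\cup[0,u]$. For small $\theta$, the only point of $K$ nearest to $u+\theta(\nu e_1-u)$ is $u$. Finally, $\|u-x^*\|\to1$ as $u\to0$.

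\medskip
$(c)$ We may assume $C>0$. Let $p=-e_1$, and for $u,x\in\R^2$ put
\[
 \psi_0=-\langle p,u\rangle-\frac m\kappa\|u\|^2,\qquad
 J=\langle p,x-u\rangle+\frac\mu2\|x-u\|^2+\frac m2\bigl(\|x\|^2-\|u\|^2\bigr)-\psi_0.
\]
For $u=se_1$ and $x=(s+r)e_1$, these are
\[
 \psi_0=s\Bigl(1-\frac{ms}\kappa\Bigr),\qquad J=\frac m\kappa s^2-(1-mr)s-r+\frac{m+\mu}2r^2.
\]
Take $s=\kappa(1-mC_*)_+/(2m)$. Then $J=0$ at $r=C_*$. Indeed, if $\mu\leq m$, then $s=0$. If $\mu>m$, then $\Pi(1/m)>0$, so $mC_*<1$ and $J=\Pi(C_\mu)$.

Since $J$ is strictly convex in $r$ and nonpositive at $r=0$, it is negative for $r\in\,]C,C_*[$. Fix such an $r$, increase $s$ slightly, and then move $u$ slightly off the axis. This produces linearly independent $u,x$ with
\[
 \psi_0>0,\qquad J<0,\qquad\|u-x\|>C.
\]
Let $z=u-x$, and choose $d$ with $\langle d,z\rangle=|J|$ and $\langle d,x\rangle=\langle p-\mu z+mx,x\rangle$. Define
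\[
 g(y)=\langle p,y-u\rangle+\frac\mu2\|y-u\|^2+\frac{\langle d,y-u\rangle^2}{2|J|}.
\]
Let $\psi=0$ on $[0,x]$, $\psi(tu)=t^\kappa\psi_0$ for $t\in[0,1]$, and $\psi=+\infty$ elsewhere. By Lemma~\ref{lem:known}$(b)$, (H) holds with $L=\mu+\|d\|^2/|J|$. Moreover, $\|\nabla g(u)\|=1$.

The choice of $d$ gives $\langle\nabla\phi(x),x\rangle=0$, so $x$ minimizes $f$ on $[0,x]$. On the other segment, $f(tu)\geq\phi(tu)+t\psi_0$, with equality at $t=1$. This minorant is convex and has derivative $(m-m/\kappa)\|u\|^2\leq0$ at $t=1$, so $u$ minimizes $f$ on $[0,u]$. Since $f(x)-f(u)=J/2<0$, we have $x^*=x$.

Up to a constant, the proximal objective for an iteration from $u$ is $E(y)=h(y)+\kappa\langle p,y\rangle+\|y-u\|^2/(2\beta)$. As $\beta\downarrow0$, it tends to $+\infty$ uniformly on $[0,x]$, while $E(u)$ stays fixed. By \eqref{eq:power} and the identity $m\|u\|^2+\kappa\psi_0+\kappa\langle p,u\rangle=0$,
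\[
 E((1-\lambda)u)-E(u)\geq\lambda^2\Bigl(\frac{\|u\|^2}{2\beta}-\psi_0\Bigr),\qquad\forall\,\lambda\in[0,1].
\]
Thus $u$ is a strict fixed point for all small $\beta$.

\medskip
$(d)$ For $g=\frac\mu2\|\cdot\|^2$ and $h=\frac m2\|\cdot\|^2$ we have $x^*=0$, $a=0$ and $x_{k+1}=qx_k$.

\medskip
The final assertion follows from $(a)$, $(b)$ and Theorem~\ref{thm:main}$(c)$.
\end{proof}

\begin{example}[Comparison of the radii]
Let $\kappa=\gamma=1$, $\mu=0$ and $\|\nabla g(x^*)\|=1$. Then $R_f=L+2$, while \eqref{eq:Gamma-one} gives $R_*=\sqrt{1+L/4}$.
\begin{center}
\begin{tabular}{rrrr}
\toprule
$L$&$R_f$&$R_*+a$&$R_*$\\
\midrule
$12$&$14$&$3$&$2$\\
$396$&$398$&$11$&$10$\\
$39996$&$39998$&$101$&$100$\\
\bottomrule
\end{tabular}
\end{center}
In the first row, the construction above gives $x^*=(0,\sqrt{15}/4)$ and $u=(7/4,0)$.
\end{example}

For short steps, the radius $R_\beta$ in \eqref{eq:envelope} cannot always be replaced by $R_*$.

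\begin{example}[A late exit from the ball of radius $R_*$]
Take $\kappa=1/10$, $m=1$, $\beta=1/39$ and $g(x)=5\|x-10e_1\|^2$ on $\R^2$, so that $L=\mu=10$ and $\Gamma=1$. Let $u=(1,1.5)$. Define $\psi=0$ on both coordinate axes, $\psi(tu)=27.8875\,t^\kappa$ for $t\in[0,1]$, and $\psi=+\infty$ elsewhere. Then (H) holds, $x^*=(100/11,0)$ and $R_*=100/11$.

By \eqref{eq:prox}, an iteration from $u$ minimizes $\psi(x)+20\|x-(1.2,1.425)\|^2$. This function equals $28.8$ at $u$ and at $v=(0,1.425)$, and is larger at all other points of the axes. By \eqref{eq:power}, its value at $(1-\lambda)u$ is at least $28.8+0.7\lambda+39\lambda^2$. The proximal set is therefore $\{u,v\}$. A run may stay at $u$ for any number of iterations and then move to $v$, where $\|v-x^*\|>R_*$.
\end{example}

\subsection{Limits for Other Methods}

We next show that the factor $\sqrt Q$ cannot be avoided by finding a critical point in some other way. By an \emph{$N$-query method} we mean a possibly randomized algorithm that knows $g$, $\kappa$, $\gamma$ and $\overline x_h$, and makes at most $N$ adaptive queries $(y,\beta)$. Each query returns $h(y)$ and the whole set $\Prox_{\beta h}(y)$.

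\begin{theorem}[Oracle lower bound]\label{thm:oracle}
Let $n\geq4$, $\mu=0$ and $Q\geq36$. For every $N$-query method there is a pair satisfying (H), with a unique global minimizer $x^*$ and $a>0$, such that the following holds with probability at least $1-(N+1)\exp(-(n-3)/32)$. The output $\widehat x$ is either farther than $a/5$ from every critical point of $f$ and of $F_\kappa$, or satisfies
\[
 \|\widehat x-x^*\|\geq R_*/16.
\]
\end{theorem}

\begin{proof}
Let $\varepsilon=\sqrt{2/Q}$ and
\[
 g(x)=\frac L2\bigl((\langle x,e_1\rangle-1)^2+\langle x,e_2\rangle^2\bigr),\qquad
 K_\pm=\{x:\langle e_1\pm e_2-\varepsilon e_3,x\rangle\leq0\}.
\]
Draw $\xi=(n-3)^{-1/2}\sum_{i\geq4}\sigma_ie_i$ with independent uniform signs $\sigma_i$. Put $d=e_1+2\xi$, $K_0=K_+\cup K_-$ and $K_\xi=K_0\cup\R_+d$. The regularizer is $h=h_{K_\xi}$.

\emph{Critical points.} Let $\lambda\in\{\kappa,1\}$ and $Q_\lambda=1+\lambda L/m\geq Q$. A Fr\'echet normal to $K_\xi$ is normal to each of the three closed convex pieces that contains the base point. Passing to a subsequence, a limiting normal is normal to at least one such piece. Every critical point of $\lambda g+h$ is therefore the minimizer of $\lambda g+\frac m2\|\cdot\|^2$ on one of the pieces.

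This quadratic has Hessian $m\operatorname{Diag}(Q_\lambda,Q_\lambda,1,\dots,1)$ and unconstrained minimizer $(1-1/Q_\lambda)e_1$. Its minimizer on the ray is $t_\lambda d$, where $t_\lambda=(Q_\lambda-1)/(Q_\lambda+4)\in[7/8,1[$. Its minimizers on the half-spaces $K_\pm$ have third coordinate
\begin{equation}\label{eq:third}
 \frac{(Q_\lambda-1)\varepsilon}{2+\varepsilon^2Q_\lambda}\geq\frac{Q-1}{\sqrt{8Q}}>\frac{\sqrt Q}3\geq2.
\end{equation}
Hence $\phi-\min\phi>2m$ on $K_0$, whereas $\phi-\min\phi<2m$ at $(1-1/Q_1)d$. The unique global minimizer of $f$ is thus $x^*=t_1d$, and $a=L(1-t_1)/m=5t_1\in\,]0,5[$.

\emph{The ray is not detected.} Call $y$ \emph{typical} if $\langle y,\xi\rangle\leq\|y\|/4$. Such a point satisfies $\langle y,d\rangle\leq\frac32\|y\|$. Since $\|d\|^2=5$ and $\varepsilon^2\leq1/18$, every typical $y\neq0$ satisfies
\[
 \dist(y,\R_+d)^2\geq\frac{11}{20}\|y\|^2>\frac{1+\varepsilon^2}{2+\varepsilon^2}\|y\|^2\geq\dist(y,K_0)^2.
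\]
By \eqref{eq:prox}, the oracles for $h_{K_\xi}$ and $h_{K_0}$ agree at all typical points, for every $\beta$.

Run the method on $(g,h_{K_0})$. Its queries and output are independent of $\xi$. By Hoeffding's inequality, each of them fails to be typical with probability at most $\exp(-(n-3)/32)$. When all are typical, the run on $(g,h_{K_\xi})$ with the same random choices is identical. By averaging, there is a fixed $\xi$ for which the output on $(g,h_{K_\xi})$ is typical with the stated probability.

\emph{Conclusion.} A typical output satisfies
\[
 \|\widehat x-t_\lambda d\|^2\geq\|\widehat x\|^2-3t_\lambda\|\widehat x\|+5t_\lambda^2\geq\frac{11}4t_\lambda^2>1.
\]
If it lies within $a/5<1$ of a critical point, that point is therefore one of the minimizers on $K_\pm$. The third coordinate of $x^*$ is zero, so \eqref{eq:third} gives $\|\widehat x-x^*\|\geq\sqrt Q/3-1\geq\sqrt Q/6$. Finally, $R_*\leq\frac52\sqrt{Q+3}\leq\frac83\sqrt Q$ by Lemma~\ref{lem:Gamma}.
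\end{proof}

The criticality requirement in Theorem~\ref{thm:oracle} is essential. Without it, one strongly convex problem gives the best possible radius, although its solution may lie outside $\dom h$.

\begin{proposition}[Optimal radius for unrestricted outputs]\label{prop:minimax}
Under (H), the minimizer $\widehat x$ of $g+m\|\cdot\|^2$ satisfies
\[
 \|\widehat x-x^*\|\leq\frac{\|\nabla g(x^*)\|}{2m+\mu},\qquad\forall\,x^*\in\argmin f.
\]
For $n\geq2$ and all $\kappa,\gamma,\mu,L$, there is a problem for which no point of $\R^n$ satisfies this with a smaller constant.
\end{proposition}

\begin{proof}
Strong convexity and \eqref{eq:w} give
\[
 (2m+\mu)\|\widehat x-x^*\|\leq\|\nabla g(x^*)+2mx^*\|=2m\|w_1\|\leq\|\nabla g(x^*)\|.
\]
For the converse, put $G=\sqrt{m(m+\mu)}$ and
\[
 g(x)=\frac\mu2\|x\|^2-(m+\mu)\langle e_1,x\rangle,\qquad x_\pm=\frac{(m+\mu)e_1\pm Ge_2}{2m+\mu}.
\]
Let $h=h_K$ with $K=[0,x_+]\cup[0,x_-]$. We have $\langle\nabla\phi(x_\pm),x_\pm\rangle=0$. By symmetry, both points are global minimizers, and $\|\nabla g(x_\pm)\|=\|\nabla g(x_\pm)+2mx_\pm\|=G$. They lie at distance $2G/(2m+\mu)$ from each other.
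\end{proof}

\section{Applications to Sparse Regularized Least Squares}\label{sec:app}

Given a matrix $A\neq0$, a vector $b$ and a ridge parameter $m>0$, consider
\begin{equation}\label{eq:ls}
 \min_{x\in\R^n}\ \|Ax-b\|^2+\frac m2\|x\|^2+\psi(x).
\end{equation}
Here $\psi$ is either the power penalty $\rho\|x\|_p^p$, with $\rho>0$ and $0<p<1$, or the indicator of the vectors with at most $s_0$ nonzero entries. We take $g(x)=\|Ax-b\|^2$ and $h=\frac m2\|\cdot\|^2+\psi$, so that $L=2\|A\|_2^2$ and $\mu=2\lambda_{\min}(A^\top A)$. For the indicator, Algorithm~\ref{alg:pg} is iterative hard thresholding with shrinkage.

\begin{corollary}\label{cor:ls}
Let $x^*$ solve \eqref{eq:ls}, let $\beta=2/(L+\mu)$, and let $x_{k+1}\in\Prox_{\beta h}\bigl(x_k-2\beta A^\top(Ax_k-b)\bigr)$. Put
\[
 R_*=\frac{2\|A^\top(Ax^*-b)\|}m\sqrt{1+\frac{(L-\mu)^2}{4\bigl(L\mu+m(L+\mu)\bigr)}}.
\]
Then, for every $k\geq1$,
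\[
 \dist\bigl(x_k,\B(x^*,R_*)\bigr)\leq\Bigl(\frac{L-\mu}{L+\mu+2m}\Bigr)^{k-1}\dist\bigl(x_1,\B(x^*,R_*)\bigr).
\]
Whenever $\mu>0$ and $m+L\geq6(m+\mu)$, there is a sparsity-constrained problem with these parameters, $n=2$ and $s_0=1$, that has a strict fixed point at distance exactly $R_*>0$ from $x^*$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:known} applies with exponent $p$ to the power penalty and with exponent $1$ to the indicator. In both cases \eqref{eq:radial} holds with the given $m$. By Remark~\ref{rem:weaker}, we may use Theorem~\ref{thm:main}$(b)$ with weight $\kappa=1$, and \eqref{eq:Gamma-one} gives the radius.

For the last claim, take the construction in Theorem~\ref{thm:sharp}$(a)$ with $\kappa=1$. Then $\alpha_2=-\alpha_1$, so $x^*$ lies on the second coordinate axis and $u$ on the first. Since $\langle\nabla\phi(x^*),x^*\rangle=\langle\nabla\phi(u),u\rangle=0$, each point minimizes $\phi$ on its whole axis. The proof is therefore unchanged if $K$ is replaced by the union of the axes. As $H$ is positive definite, $g$ is a least-squares function up to an additive constant.
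\end{proof}

\begin{remark}
The penalty $h=\rho\|\cdot\|_p^p$ without a ridge term is treated in \cite[Section~4]{BLY}. It is shown there that, for $\kappa<p$ and steps in the descent range, the iterates and minimizers stay in an explicit ball $\B(0,R)$. On that ball, $\langle v,u\rangle=p\rho\|u\|_p^p\geq p\rho R^{p-2}\|u\|^2$ for every $v\in\partial^Lh(u)$. By Remark~\ref{rem:weaker}, Theorem~\ref{thm:main}$(a)$ applies with any $m\in\,]0,p\rho R^{p-2}]$, including the value used in \cite{BLY}. However, the same identity gives $a\geq R$ whenever $x^*\neq0$, so such radii add little to the confinement itself. This is the reason for the ridge term in \eqref{eq:ls}.
\end{remark}

\section{Conclusions}\label{sec:concl}

Over steps in the descent range, the worst-case asymptotic distance from the weighted proximal-gradient iterates to a global minimizer is exactly $\Gamma\|\nabla g(x^*)\|/m$, and $\Gamma$ grows like $\sqrt Q/2$. At the step $2/(\kappa(L+\mu))$, the distance to the ball of this radius contracts by the factor $(Q-1)/(Q+1)$ at each iteration. For shorter steps, a geometric envelope holds after enlarging the radius by at most $\|\nabla g(x^*)\|/m$. When $\mu=0$, the order $\sqrt Q$ is unavoidable for every method that finds a critical point with subexponentially many oracle calls.

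Three finer questions remain open: the smallest envelope radius for a given step below $2/(\kappa(L+\mu))$, the asymptotic radius for a given step not covered by Theorem~\ref{thm:main} together with Theorem~\ref{thm:sharp}$(a)$, and the best comparison constant at critical points when $L$ is fixed.

\end{document}
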